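# A Short Proof of the Optimality of Direct Policy Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** Glasmachers and Schmidhuber showed that Optimal Direct Policy Search (ODPS) asymptotically performs as well as any computable policy in finite episodic POMDPs. We give a simpler proof of their two optimality theorems, for the same algorithm and under the same assumptions. Instead of constructing an event on which all policy evaluations are accurate, we take the expectation of a single inequality that holds on every run. The resulting bounds can be added over epochs. This yields convergence in mean, which implies the original convergence in probability.

## 1 Introduction

A reinforcement learner can aim at universality by searching over models of its environment, as AIXI does [4], or over predictors of its return, as in recent work of Kim and Lee [5]. It can also search over policies directly. The ODPS algorithm of Glasmachers and Schmidhuber [2] takes the last route. It enumerates programs in the manner of universal search [7], tests each of them as a policy, and exploits the winner. As in Robbins' classical bandit strategy [8], testing takes up a vanishing share of the trials.

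The main theorem of [2] says that the average success of ODPS converges in probability to the supremum over computable policies. The original proof is the only one we know. It first controls the selected policy by a simultaneous tail estimate for all candidates. It then passes to the average within an epoch, and from there to the average over all epochs.

The contribution of this note is to show that the argument becomes simpler when carried out in expectation. The only probabilistic tools needed are additivity of variance and $\mathbb{E}|Y|\le\sqrt{\mathbb{E}[Y^2]}$.

The device we use is classical: the largest of several errors is controlled through the sum of their squares. Bounds of this kind on expected maxima were given by Aven [1], among others. Van Hasselt [3] applies Aven's bound to the largest sample average, and his Conjecture 1 is essentially a strict form of our estimate (4), phrased for cross validation. We claim no novelty for the device, only for its use in the analysis of ODPS. Everything needed is proved below.

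## 2 Reinforcement Learning in Episodic POMDPs

We use the setting and notation of [2]. This section and the next also verify two properties of that setting, (1) and (2), on which the original argument relies without proof.

### 2.1 Episodes and Policies

The environment is a partially observable Markov decision process (POMDP) with finitely many states, actions and observations. At time $t$ the agent knows the history
$$h_t=(o_1,a_1,r_1,\dots,o_{t-1},a_{t-1},r_{t-1},o_t)$$
of observations, actions and rewards. A policy $\pi$ is a measurable rule giving the probability $\pi(a\mid h)$ of action $a$ after history $h$. The set of all policies is $\Pi$.

The task is episodic: the termination time $T$ has mean and variance bounded over $\Pi$. We write $\Pr^\pi$ and $\mathbb{E}^\pi$ for the law of an episode $h_T$ under $\pi$ and the corresponding expectation. Each episode starts afresh, so its law given all earlier episodes is $\Pr^\pi$, where $\pi$ is the policy being executed.

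### 2.2 The Objective

The success of an episode is a real number $\eta=\eta(h_T)$, for instance its total reward. The value of a policy is $\rho(\pi)=\mathbb{E}^\pi[\eta]$. As in [2], we assume that under every policy $\eta$ has finite expectation and variance at most a constant $\sigma^2$.

Finite expectations are automatically bounded:
$$K:=\sup_{\pi\in\Pi}\mathbb{E}^\pi|\eta|<\infty. \tag{1}$$

The reason is that a mixture of policies acts like a single policy, an observation going back to Kuhn [6]. Suppose that $\mathbb{E}^{\pi_k}|\eta|\ge 2^k$ for $k=1,2,\dots$. Let $w_k(h)$ be the product of the probabilities that $\pi_k$ gives to the actions in $h$, and let $w=\sum_k2^{-k}w_k$. Define
$$\pi(a\mid h)=\frac{1}{w(h)}\sum_k2^{-k}w_k(h)\,\pi_k(a\mid h),$$
with an arbitrary choice where $w(h)=0$. Along any history $h$, the product of the action probabilities of $\pi$ telescopes to $w(h)$. The environment's factors do not depend on the policy, so $\Pr^\pi=\sum_k2^{-k}\Pr^{\pi_k}$. As in the St. Petersburg game, this gives $\mathbb{E}^\pi|\eta|=\infty$, a contradiction.

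## 3 Optimal Direct Policy Search

Let $p_1,p_2,\dots$ enumerate the set $\mathcal{P}$ of Turing machine programs. The policy $\pi_p^c$ places the history and a default action distribution on the tape, runs $p$ for $c$ steps or until it halts, and uses the distribution then on the tape. We abbreviate $\pi_{p_i}^c$ to $\pi_i^c$.

The algorithm is governed by four sequences $N_n,C_n,E_n,X_n$ of positive integers. They tend to infinity and satisfy
$$\text{(a)}\quad N_n/E_n\to0,\qquad\qquad\text{(b)}\quad N_nE_n/X_n\to0.$$

> **Algorithm 1** (ODPS [2]). In epoch $n=1,2,\dots$:
>
> 1. *Exploration.* For each $i\le N_n$, run $E_n$ episodes with $\pi_i^{C_n}$, and let $R_i$ be their average success.
> 2. *Selection.* Let $b_n$ be the first index maximizing $R_i$.
> 3. *Exploitation.* In online mode, run $X_n$ episodes with $\pi_{b_n}^{C_n}$. In exploration mode, skip this step.

The target value and the best value available in epoch $n$ are
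$$\rho^*=\sup\{\rho(\pi_p^c)\mid p\in\mathcal{P},\,c\in\mathbb{N}\},\qquad \rho_n^*=\max_{i\le N_n}\rho(\pi_i^{C_n}).$$
By (1) we have $|\rho^*|\le K$. Moreover,
$$\rho_n^*\to\rho^*. \tag{2}$$

Indeed, given $p$ and $c$, let $q$ be $p$ with a counter in its finite control that halts it after $c$ steps. Then $\pi_q^C=\pi_p^c$ for all $C\ge c$. Since $N_n,C_n\to\infty$, it follows that $\rho(\pi_p^c)\le\rho_n^*\le\rho^*$ for all large $n$. This proves (2). Other machine conventions are covered in Section 5.

## 4 Formal Optimality

The following are Theorems 1 and 2 of [2], strengthened to convergence in mean. In each case, convergence in probability follows by Markov's inequality.

**Theorem 1.** *Run Algorithm 1 in online mode. Let $\eta_j$ be the success of the $j$-th episode, and put*
$$T_n=\sum_{k=1}^n(N_kE_k+X_k),\qquad\bar\eta_n=\frac1{T_n}\sum_{j=1}^{T_n}\eta_j.$$
*Then $\mathbb{E}|\bar\eta_n-\rho^*|\to0$. In particular, $\bar\eta_n\to\rho^*$ in probability.*

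**Theorem 2.** *Run Algorithm 1 in either mode. Then $d_n:=\mathbb{E}\,|\rho(\pi_{b_n}^{C_n})-\rho^*|\to0$. In particular, $\rho(\pi_{b_n}^{C_n})\to\rho^*$ in probability.*

*Proof (of Theorem 2).* Fix an epoch $n$. Write $\rho_i=\rho(\pi_i^{C_n})$, fix $m\le N_n$ with $\rho_m=\rho_n^*$, and let $D=\big(\sum_{i\le N_n}(R_i-\rho_i)^2\big)^{1/2}$. On every run,
$$\rho_{b_n}\ \ge\ R_{b_n}-D\ \ge\ R_m-D. \tag{3}$$
Each $R_i$ has mean $\rho_i$ and variance at most $\sigma^2/E_n$, so $\mathbb{E}[D]\le\sqrt{\mathbb{E}[D^2]}\le\sigma\sqrt{N_n/E_n}$. Since $\rho_{b_n}\le\rho^*$, taking expectations in (3) gives
$$d_n\ =\ \rho^*-\mathbb{E}[\rho_{b_n}]\ \le\ \rho^*-\rho_n^*+\sigma\sqrt{N_n/E_n}. \tag{4}$$
This tends to zero by (2) and (a). ∎

*Proof (of Theorem 1).* Let $Y_k$ be the sum of $\eta_j-\rho^*$ over the episodes of epoch $k$. Each exploration episode has $\mathbb{E}|\eta_j-\rho^*|\le2K$. Given $b_k$, the sum of the exploitation successes has mean $X_k\,\rho(\pi_{b_k}^{C_k})$ and variance at most $\sigma^2X_k$. The triangle inequality therefore gives
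$$\mathbb{E}|Y_k|\ \le\ 2KN_kE_k+\sigma\sqrt{X_k}+X_kd_k\ =\ o(X_k), \tag{5}$$
where the last step uses (b), $X_k\to\infty$, and Theorem 2. Since $\sum_kX_k$ diverges, summing yields
$$T_n\,\mathbb{E}|\bar\eta_n-\rho^*|\ \le\ \sum_{k\le n}\mathbb{E}|Y_k|\ =\ o\Big(\sum_{k\le n}X_k\Big)\ =\ o(T_n).\qquad∎$$

## 5 Discussion

The proof of Theorem 2 in [2] fixes an accuracy and a confidence level. It combines Chebyshev's inequality with a union bound to obtain an event on which all estimates are accurate, compares values on that event, and reconciles two thresholds on $n$. Here these steps are replaced by taking the expectation of (3). This suffices because the selected value never exceeds $\rho^*$, so its mean determines its expected distance from $\rho^*$.

Working in expectation also removes a step from Theorem 1. The original proof states that the errors of the epoch averages vanish in probability, and then passes to the overall average. That passage needs a further argument, because averaging does not preserve convergence in probability. For example, let $Z_k$ be independent, equal to $T_{2k}$ with probability $1/k$ and zero otherwise. Then $Z_k\to0$ in probability. Yet with probability $1/2$ some $Z_k$ with $n<k\le2n$ is nonzero, and then the average of $Z_1,\dots,Z_{2n}$, weighted by epoch lengths, is at least $1$. The bounds (5) can simply be summed.

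The proof is also quantitative. The experiment in [2] uses $N_n=10n$ and $E_n=\lceil n\log(n+1)\rceil$. For this schedule, (4) gives $d_n\le\sigma\sqrt{10/\log(n+1)}$ as soon as an optimal policy is among the candidates.

Finally, the machine model enters only through (2), which remains true if programs run on a universal machine whose simulation overhead depends on the history. To see this, let $q$ be a program that halts on every history with the output of $\pi_p^c$. Let $A_C$ be the set of episodes in which $q$ needs at most $C$ steps for every decision. The policies $\pi_q^C$ and $\pi_p^c$ induce the same measure on $A_C$, so they give its complement the same probability $\varepsilon_C$. Episodes are finite, so $\varepsilon_C\to0$ as $C\to\infty$. Under both policies $\eta$ has second moment at most $K^2+\sigma^2$, and the Cauchy–Schwarz inequality gives
$$|\rho(\pi_q^C)-\rho(\pi_p^c)|\le2\sqrt{(K^2+\sigma^2)\,\varepsilon_C}\to0.$$
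Hence $\liminf_n\rho_n^*\ge\rho(\pi_p^c)$ for all $p$ and $c$, and (2) follows.

## 6 Conclusion

The optimality of ODPS reduces to two estimates in expectation. Selecting the empirical winner loses at most $\sigma\sqrt{N_n/E_n}$ against the best candidate, which vanishes by (a). Exploration costs at most $2KN_nE_n$ per epoch, which is negligible by (b). Together with the averaging of noise during exploitation, these give both theorems of [2] under their original assumptions, with convergence in mean.
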